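\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}

\title[Linear perturbations and global minimization]{The complexity of global minimization when linear perturbations have no spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study problems whose local minimizers are all global after a linear perturbation of the objective, for a dense set of perturbations of norm less than $\alpha$. No convexity and no strict saddle condition is assumed. We first show that a nonempty compact solution set then gives weak sharp minima at infinity and solution stability. Next, we bound the cost of global minimization. Let the objective be H\"older smooth of order $s>2$ with constant $H$, let its sublevel set at height $\varepsilon$ above the starting value lie within distance $R$ of the starting point, and let $\varepsilon$ and the initial gap be at most $\min\{\alpha R,HR^s\}$. Then a deterministic method finds an $\varepsilon$-minimizer with $O((HR^s/\varepsilon)^{2/(s-2)})$ evaluations of the objective and its derivatives, in every dimension. Finally, we prove that this order is optimal for small $\varepsilon$ in high dimension, even for randomized methods. No dimension-free bound exists if $s=2$, or if only the unperturbed problem is free of spurious local minima.
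\end{abstract}

\maketitle

\section{Introduction}

Functions whose local minimizers are all global have been studied since the early days of generalized convexity (see \cite{ZA}). The property is fragile: an arbitrarily small linear term can destroy it, even for a pseudoconvex function. This led Phu and An \cite{PA} to the functions that remain quasiconvex under small linear perturbations, now called robustly quasiconvex (see also \cite{BGJ}). Lara, Tuyen and Nghi \cite{LTN} recently used asymptotic functions to obtain weak sharp minima at infinity and stability of solutions under such perturbations, with finer conditions for robustly quasiconvex objectives on convex sets. Their work raises two questions. Does the theory need convex sublevel sets, or only the fact that local minimizers remain global? And does stability under linear perturbations help to \emph{find} a solution?

The second question matters because many problems without spurious local minimizers are not quasiconvex (see \cite{BM,JOZLS,SQW}), and the absence of such minimizers gives no rate of convergence by itself. The usual complexity bounds rest on a quantitative hypothesis, such as a strict saddle condition with known constants \cite{GHJY,JGNKJ,SQW}, gradient domination \cite{NP}, or star-convexity and its relatives \cite{HSS,NP}. For low-rank semidefinite programs, a random perturbation of the cost has been shown to supply such estimates \cite{CM}, by arguments specific to that problem.

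In this paper we call a problem \emph{$\alpha$-robustly benign} if, for a dense set of linear perturbations of norm less than $\alpha$, every local minimizer of the perturbed problem is global. For these problems, a nonempty compact solution set already gives weak sharp minima at infinity and solution stability (Theorem \ref{thm:stab}). Our main results concern the cost of finding an $\varepsilon$-minimizer. Suppose that the objective is H\"older smooth of order $s>2$ with constant $H$, that its sublevel set at height $\varepsilon$ above the starting value lies within distance $R$ of the starting point, and that the initial gap is at most $\Delta$, where $\varepsilon\le\Delta\le HR^s$. We prove that, up to a factor depending only on $s$,
\begin{equation}\label{eq:main}
\Big(\frac{HR^s}{\varepsilon}\Big)^{\frac{2}{s-2}}
+\frac{\Delta}{\alpha R}\Big(\frac{HR^{s-1}}{\alpha}\Big)^{\frac{2}{s-2}}
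\end{equation}
evaluations of the objective and its derivatives suffice, in every dimension and on every closed feasible set (Theorem \ref{thm:upper}). For unconstrained problems with $s\le3$, each step is a trust-region subproblem.

Conversely, let $\alpha$ be finite, $\Delta\ge10\varepsilon$ and $\varepsilon/(HR^s)$ small. In high dimension, every randomized method then needs a number of evaluations of order at least $(HR^s/\min\{\varepsilon,\alpha R\})^{2/(s-2)}$ (Theorem \ref{thm:lower}). This determines the complexity when $\Delta\le\alpha R$. For a Lipschitz Hessian it is of order $(HR^3/\varepsilon)^2$, while the exponent for convex functions is $2/7$ \cite{ASS}. The same construction shows that no bound independent of the dimension exists when $s=2$, or when only the unperturbed problem is assumed to have no spurious local minimizers. To our knowledge, no complexity bound was previously known under the robust hypothesis alone.

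Our method \emph{subtracts} a small convex quadratic from the objective. A point that nearly minimizes the result on a small ball then certifies that a linear perturbation of the original problem has a local minimizer in that ball. The joint use of quadratic and linear perturbations is familiar from viscosity solutions (see \cite[Appendix]{CIL}). Minimization over small balls is the basic step in \cite{CJJ} for convex problems and in \cite{GLQR} under an alignment condition. The lower bound uses the gated chains and random rotations of \cite{CDHS}. We replace the coordinates of the chain by planes with a rotational symmetry, which removes the spurious local minimizers of all the perturbed problems at once.

Section \ref{sec:prelim} contains the definitions and examples. Section \ref{sec:stab} treats weak sharp minima at infinity and solution stability. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}.

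\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm of $\R^n$. The open ball of radius $\delta$ about the origin is $\B_\delta$, with $\B_\infty=\R^n$, and the closed ball of radius $h$ about $y$ is $\overline\B(y,h)$.

Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous (lsc), and let $X\subset\R^n$ be a closed set that meets $\dom f$. Put $f_u(x):=f(x)-\langle u,x\rangle$ and consider
\begin{equation}\label{Pu}
\inf_{x\in X}f_u(x).\tag{$P_u$}
\end{equation}
Its solution set is $\Sol(u)$ and its optimal value is $\mu(u)$. We write $(P)$ for $(P_0)$ and $f_*$ for $\mu(0)$. Let $F$ and $F_u$ equal $f$ and $f_u$ on $X$, and $+\infty$ elsewhere. Local minimizers are always taken in $\dom F$, and they are called \emph{spurious} if they are not global. An \emph{$\varepsilon$-minimizer} is a point $x\in X$ with $f(x)\le f_*+\varepsilon$.

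The asymptotic function of $F$ is (see \cite{AT})
$$F^\infty(d):=\liminf_{t\to+\infty,\ d'\to d}\frac{F(td')}{t}.$$
Following \cite{LTN}, $(P)$ has \emph{weak sharp minima at infinity} if $f(x)-f_*\ge c\dist(x,\Sol(0))$ for some $c>0$ and all $x\in X$ of large norm. The function $f$ is \emph{$\alpha$-robustly quasiconvex} if $f_u$ is quasiconvex for every $u\in\B_\alpha$ \cite{BGJ,PA}.

\begin{definition}
Let $0<\alpha\le+\infty$. Problem $(P)$ is \emph{$\alpha$-robustly benign} if the vectors $u\in\B_\alpha$ for which \eqref{Pu} has no spurious local minimizer are dense in $\B_\alpha$.
\end{definition}

The definition does not require \eqref{Pu} to have a solution, and it allows $(P)$ itself to have spurious local minimizers.

\begin{example}\label{ex}
$(a)$ If $X$ is convex and $f$ is $\alpha$-robustly quasiconvex, then $(P)$ is $\alpha$-robustly benign (compare \cite{PA}). Indeed, let $u\in\B_\alpha$, let $x$ be a local minimizer of $F_u$, and suppose that $F_u(y)<F_u(x)$. Take $v=u-\tau(y-x)$ with $\tau>0$ small. Then $F_v(y)<F_v(x)$, while $F_v>F_v(x)$ at the points of $(x,y)$ near $x$. This contradicts the quasiconvexity of $F_v$.

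$(b)$ Let $X=\R^n$ with $n\ge2$, and let $f(x)=w(\|x\|)$ be differentiable, where $w$ is nonincreasing on $[0,1]$ and convex and nondecreasing on $[1,\infty)$. For $u\ne0$, a local minimizer $x$ of $f_u$ locally maximizes $\langle u,\cdot\rangle$ on the sphere of radius $r=\|x\|>0$. Hence $x=ru/\|u\|$ and $w'(r)=\|u\|$, so $r>1$. The tangent to $w$ at $r$ lies below $w$, and thus $x$ is a global minimizer. So $(P)$ is $\infty$-robustly benign. If $w$ has a flat piece above its minimum, then $f$ has spurious local minimizers at which all its derivatives vanish.

$(c)$ Let $f(Z)=\psi(ZZ^\top)$ on $X=\R^{m\times k}$, where $k>m$ and $\psi$ is convex and differentiable. The argument of \cite{BM,JBAS} applies to every perturbation. Let $Z$ be a local minimizer of $f_U$ and let $S=\nabla\psi(ZZ^\top)$. Variations $Z\pm\tau vw^\top$ with $Zw=0$ show that $S$ is positive semidefinite. Hence $Z'\mapsto f(Z)+\langle S,Z'Z'^\top-ZZ^\top\rangle$ is a convex minorant of $f$ that touches it at $Z$, and $Z$ is a global minimizer of $f_U$.

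$(d)$ If $f$ is linear and $X$ is a compact smooth submanifold with Banchoff's two-piece property, such as a standard torus in $\R^3$, then $(P)$ is $\infty$-robustly benign. The reason is that nondegenerate height functions are dense and have exactly one local minimizer on $X$ (see \cite{CR}).
\end{example}

For the complexity results we fix $s\ge2$ and put $p:=\lceil s\rceil-1$. We denote by $T_y$ the Taylor polynomial of $f$ of order $p$ at $y$. The starting point is the origin, and $H,R,\Delta,\varepsilon$ are positive numbers. We use the following assumptions.
\begin{enumerate}
\item[(A1)] Problem $(P)$ is $\alpha$-robustly benign.
\item[(A2)] $f$ is of class $C^p$, and $|f(z)-T_y(z)|\le H\|z-y\|^s$ for all $y,z\in X$.
\item[(A3)] $0\in\dom F$, $f(0)-f_*\le\Delta$, and $f(x)>f(0)+\varepsilon$ for all $x\in X$ with $\|x\|\ge R$.
\end{enumerate}
Assumption (A2) holds when the $p$-th derivative of $f$ is H\"older continuous with exponent $s-p$ and constant $H$. Thus $s=2$ corresponds to a Lipschitz gradient and $s=3$ to a Lipschitz Hessian. By (A3), $\Sol(0)$ is a nonempty subset of $\B_R$.

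An algorithm knows $X$ and the parameters, and it learns about $f$ through \emph{queries}. A query at $y$ returns $T_y$. The complexity of the algorithm is the number of queries that it makes.

\section{Weak Sharp Minima at Infinity and Solution Stability}\label{sec:stab}

Assumption (A1) will be used only through the next lemma, which holds for every $u\in\B_\alpha$.

\begin{lemma}\label{lem:trap}
Assume that $(P)$ is $\alpha$-robustly benign. Let $u\in\B_\alpha$ and let $K$ be a compact set. If $\min_KF_u<\inf_{\bd K}F_u$, then $\min_KF_u=\mu(u)$.
\end{lemma}

\begin{proof}
Choose $u_k\to u$ such that $(P_{u_k})$ has no spurious local minimizer. Since $\langle u_k-u,\cdot\rangle\to0$ uniformly on $K$, the strict inequality holds with $u_k$ in place of $u$ for all large $k$. The minimum of the lsc function $F_{u_k}$ on $K$ is then attained at an interior point. This point is a local minimizer, hence a global one. Therefore $\min_KF_{u_k}\le F_{u_k}(x)$ for every $x\in\R^n$, and we let $k\to\infty$.
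\end{proof}

\begin{theorem}[Weak sharp minima at infinity and stability]\label{thm:stab}
Assume that $(P)$ is $\alpha$-robustly benign. Then the following assertions are equivalent:
\begin{enumerate}[$(a)$]
\item $\Sol(0)$ is nonempty and compact.
\item There exist $\bar x\in\dom F$ and $r,\eta>0$ such that $F(x)\ge F(\bar x)+\eta$ whenever $\|x-\bar x\|=r$.
\item $F^\infty(d)>0$ for all $d\ne0$.
\end{enumerate}
If $(b)$ holds and $\beta:=\min\{\alpha,\eta/r\}$, then
\begin{align}
f(x)-f_*&\ge\beta\,(\|x-\bar x\|-r) &&\forall x\in X,\label{eq:growth}\\
f(x)-f_*&\ge\tfrac\beta2\dist(x,\Sol(0)) &&\forall x\in X\text{ with }\|x-\bar x\|\ge3r.\label{eq:wsm}
\end{align}
Moreover, $\Sol(\cdot)$ is upper semicontinuous on $\B_\beta$, where its values are nonempty, compact and connected.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$: Take $\bar x\in\Sol(0)$ and $r$ so large that the sphere $\|x-\bar x\|=r$ misses $\Sol(0)$. Since $F$ is lsc, its infimum on this sphere exceeds $f_*$.

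$(b)\Rightarrow(c)$: Let $K=\overline\B(\bar x,r)$ and $u\in\B_\beta$. On $\bd K$ we have $F_u\ge F_u(\bar x)+\eta-r\|u\|$, and $\eta-r\|u\|>0$. Lemma \ref{lem:trap} shows that $f_*$ is finite and that, for every $x$,
$$F_u(x)\ge\min_KF_u\ge f_*-\langle u,\bar x\rangle-r\|u\|.$$
Taking $u$ in the direction of $x-\bar x$ and letting $\|u\|\to\beta$ gives \eqref{eq:growth}. Hence $F^\infty(d)\ge\beta\|d\|$.

$(c)\Rightarrow(a)$: Condition $(c)$ makes the lsc function $F$ coercive (see \cite{AT}).

Now assume $(b)$. By \eqref{eq:growth}, $\Sol(0)\subset K$. So $\dist(x,\Sol(0))\le\|x-\bar x\|+r$, which is at most $2(\|x-\bar x\|-r)$ when $\|x-\bar x\|\ge3r$. This proves \eqref{eq:wsm}. Again by \eqref{eq:growth}, the functions $F_u$ are coercive, uniformly for $u$ in compact subsets of $\B_\beta$. Thus $\Sol(\cdot)$ has nonempty compact values and is locally bounded on $\B_\beta$. Its graph is closed because $F$ is lsc, so it is upper semicontinuous there.

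Finally, let $u\in\B_\beta$, and suppose that $\Sol(u)$ is the union of two disjoint nonempty compact sets. Take disjoint compact neighborhoods $K_1,K_2$ of them. Then $\min_{K_j}F_v<\inf_{\bd K_j}F_v$ for $j=1,2$ and all $v$ near $u$. By Lemma \ref{lem:trap}, $\Sol(v)$ meets both $K_1$ and $K_2$. But the concave function $\mu$ is finite on $\B_\beta$, so it is differentiable at some such $v$, and there $\Sol(v)=\{-\nabla\mu(v)\}$. This is a contradiction.
\end{proof}

\begin{remark}
For general problems, \cite[Theorems 3.1 and 4.1]{LTN} obtain weak sharp minima at infinity and stability from an asymptotic condition that implies $(c)$. For robustly quasiconvex objectives on convex sets, \cite[Proposition 5.4]{LTN} obtains stability from a condition on the $q$-asymptotic function. Theorem \ref{thm:stab} needs neither convexity of $X$ nor quasiconvexity of $f$.

The theorem also supplies the radius in (A3). If $0\in\dom F$ and $f(0)-f_*\le\Delta$, then by \eqref{eq:growth} the number $R=\|\bar x\|+r+3\Delta/\beta$ works for every $\varepsilon\le\Delta$.
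\end{remark}

\section{Global Minimization}\label{sec:upper}

\subsection{A local certificate of global optimality}

For $c>0$ we put
$$\varphi_c(x):=F(x)-\frac c2\|x\|^2.$$
The next lemma turns information about $\varphi_c$ on one ball, however small, into a global affine minorant of $F$.

\begin{lemma}\label{lem:cert}
Assume that $(P)$ is $\alpha$-robustly benign. Let $y\in\dom F$ and $c,h>0$, with $c\|y\|<\alpha$. If
$$\min_{\overline\B(y,h)}\varphi_c>\varphi_c(y)-\frac{ch^2}2,$$
then
$$F(x)\ge F(y)+c\langle y,x-y\rangle-\frac{ch^2}2\quad\forall x\in\R^n.$$
\end{lemma}

\begin{proof}
Let $u=cy\in\B_\alpha$. For every $z$,
$$F_u(z)-F_u(y)=\varphi_c(z)-\varphi_c(y)+\frac c2\|z-y\|^2.$$
By the hypothesis, the right-hand side has a positive infimum on the sphere $\|z-y\|=h$, and it is at least $-ch^2/2$ on $\overline\B(y,h)$. Lemma \ref{lem:trap} gives $\mu(u)\ge F_u(y)-ch^2/2$, which is the assertion.
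\end{proof}

Now let $s>2$. For $0<\sigma\le HR^s$ we define
$$\gamma:=\frac2{s-2},\quad c:=\frac\sigma{R^2},\quad h:=\Big(\frac c{16H}\Big)^{\frac1{s-2}},\quad N_\sigma:=\frac{R^2}{h^2}=\Big(\frac{16HR^s}\sigma\Big)^{\gamma}.$$
Then $h\le R$ and $Hh^s=ch^2/16$. A \emph{run at scale $\sigma$} from a point $y_0\in X$ repeats the following step.

\begin{quote}
Given $y_k$, find $y^+\in X\cap\overline\B(y_k,h)$ that minimizes $T_{y_k}-\frac c2\|\cdot\|^2$ on this set up to an error $ch^2/16$, and make a query at $y^+$. If $\varphi_c(y^+)\le\varphi_c(y_k)-ch^2/4$, put $y_{k+1}:=y^+$. Otherwise the run \emph{stops at $y_k$}.
\end{quote}

\begin{lemma}\label{lem:run}
Assume {\rm(A1)--(A3)} with $s>2$. Let $0<\sigma\le\min\{\alpha R,HR^s\}$, and let $y_0\in X$ satisfy
\begin{equation}\label{eq:margin}
f(y_0)+2\sigma\le f(0)+\varepsilon.
\end{equation}
Then the following statements hold for the run at scale $\sigma$ from $y_0$:
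\begin{enumerate}[$(a)$]
\item Every iterate satisfies $\|y_k\|<R$ and $f(y_k)\le f(y_0)+\frac\sigma2-\frac{k\sigma}{4N_\sigma}$.
\item If the run stops at $y_k$, then $f(y_k)-f_*\le\frac52\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$: Each successful step lowers $\varphi_c$ by at least $ch^2/4=\sigma/(4N_\sigma)$. Hence
\begin{equation}\label{eq:descent}
f(y_k)\le f(y_0)+\frac c2\|y_k\|^2-\frac{k\sigma}{4N_\sigma}.
\end{equation}
By \eqref{eq:margin} and (A3), $\|y_0\|<R$. If $\|y_{k-1}\|<R$, then $\|y_k\|<2R$, and \eqref{eq:descent} gives $f(y_k)\le f(y_0)+2\sigma\le f(0)+\varepsilon$. So $\|y_k\|<R$ by (A3). Inserting this bound in \eqref{eq:descent} proves $(a)$.

$(b)$: By (A2), $|f-T_{y_k}|\le ch^2/16$ on $X\cap\overline\B(y_k,h)$. Therefore
\begin{equation}\label{eq:ball}
\varphi_c(y^+)\le\min_{\overline\B(y_k,h)}\varphi_c+\frac{3ch^2}{16}.
\end{equation}
Since the run stops, this minimum exceeds $\varphi_c(y_k)-7ch^2/16$. Also $c\|y_k\|<\sigma/R\le\alpha$. Lemma \ref{lem:cert}, applied at a point $x_*\in\Sol(0)\subset\B_R$, yields
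$$f(y_k)-f_*\le c\|y_k\|\,\|y_k-x_*\|+\frac{ch^2}2\le2\sigma+\frac\sigma2.\qedhere$$
\end{proof}

\subsection{The complexity bound}

Large scales allow long steps, but they need the margin \eqref{eq:margin}. We therefore increase the scale while the objective falls, and then decrease it to reach the required accuracy.

\begin{theorem}[The upper bound]\label{thm:upper}
For every $s>2$ there exists $C(s)>0$ with the following property. There is a deterministic algorithm which, under {\rm(A1)--(A3)} with $\varepsilon\le\Delta\le HR^s$, returns an $\varepsilon$-minimizer of $(P)$ after at most
$$C(s)\left[\Big(\frac{HR^s}{\varepsilon}\Big)^{\frac{2}{s-2}}+\frac{\Delta}{\alpha R}\Big(\frac{HR^{s-1}}{\alpha}\Big)^{\frac{2}{s-2}}\right]$$
queries. The bound depends neither on $n$ nor on $X$, and the second term is absent if $\alpha=+\infty$.
\end{theorem}

\begin{proof}
Put $\sigma_0:=\min\{\varepsilon/3,\alpha R\}$ and $\sigma_j:=2^j\sigma_0$. Let $J$ be the largest index with $\sigma_J\le\alpha R$, where $J=+\infty$ if $\alpha=+\infty$.

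\emph{Increasing the scale.} Start with $w_0:=0$. For $j<J$, run at scale $\sigma_j$ from $w_j$ until the run stops or reaches an iterate of value at most $f(w_j)-2\sigma_j$. In the second case, call this iterate $w_{j+1}$ and pass to the index $j+1$. If the index $J$ is reached, run at scale $\sigma_J$ from $w_J$ until the run stops.

By induction,
\begin{equation}\label{eq:inv}
f(w_j)\le f(0)\quad\text{and}\quad f(w_j)+2\sigma_j\le f(0)+\varepsilon.
\end{equation}
Since $f(w_j)\ge f(0)-\Delta$, every scale that is reached satisfies $\sigma_j\le(\Delta+\varepsilon)/2\le HR^s$. So Lemma \ref{lem:run} applies to each run, and only finitely many scales are reached. By Lemma \ref{lem:run}$(a)$, a run with $j<J$ makes at most $\lceil10N_{\sigma_j}\rceil\le11N_{\sigma_j}$ queries. The run with $j=J$ makes at most $(4\Delta/\sigma_J+3)N_{\sigma_J}$ queries.

\emph{Decreasing the scale.} The first phase ends when a run at some scale $\sigma_\ell$ stops. Let $w$ be whichever of its starting point and its stopping point has the smaller value. By Lemma \ref{lem:run}$(b)$, $f(w)-f_*\le\frac52\sigma_\ell$. For $j=\ell-1,\dots,0$, run at scale $\sigma_j$ from $w$ until the run stops, and replace $w$ by the stopping point if this lowers the value.

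Throughout this phase $f(w)\le f(w_\ell)$, so \eqref{eq:inv} gives \eqref{eq:margin}. The run at scale $\sigma_j$ starts with $f(w)-f_*\le5\sigma_j$. By Lemma \ref{lem:run}, it makes at most $23N_{\sigma_j}$ queries and leaves $f(w)-f_*\le\frac52\sigma_j$. At the end, $f(w)-f_*\le\frac52\sigma_0\le\varepsilon$.

\emph{Counting the queries.} As $N_{\sigma_j}=2^{-j\gamma}N_{\sigma_0}$, the total is at most
$$1+\frac{34}{1-2^{-\gamma}}N_{\sigma_0}+\frac{4\Delta}{\sigma_J}N_{\sigma_J},$$
where the last term is omitted if $J=+\infty$. Since $\sigma_J>\alpha R/2$, that term is bounded by a multiple of the second term of \eqref{eq:main}. If $\sigma_0=\varepsilon/3$, then $N_{\sigma_0}$ is a multiple of the first term of \eqref{eq:main}. If $\sigma_0=\alpha R$, then $\alpha R\le\Delta$, and $N_{\sigma_0}$ is bounded by a multiple of the second. Finally, $N_{\sigma_0}\ge1$.
\end{proof}

\begin{remark}
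The algorithm does not need to know $\Delta$. Theorem \ref{thm:upper} counts queries, and for general $X$ and $s$ the subproblem in a step can be computationally hard. If $X=\R^n$ and $2<s\le3$, however, it is the minimization of a quadratic function on a ball. This can be done to the required accuracy with polynomially many arithmetic operations \cite{Ye}.
\end{remark}

Smoothness served only to obtain \eqref{eq:ball}. So the same method applies to lsc objectives.

\begin{corollary}[The nonsmooth case]
Assume {\rm(A1)} and {\rm(A3)} with $\varepsilon\le\Delta$, and fix $h\in(0,R]$. Then an $\varepsilon$-minimizer of $(P)$ is found by solving
$$O\left(\frac{R^2}{h^2}\Big(1+\log\frac\Delta\varepsilon+\frac\Delta{\alpha R}\Big)\right)$$
problems of the form $\min\{\varphi_c(z):z\in\overline\B(y,h)\}$, where the implied constant is absolute.
\end{corollary}

\begin{proof}
Repeat the proofs of Lemma \ref{lem:run} and Theorem \ref{thm:upper}, with the radius $h$ at every scale and with $y^+$ a minimizer of $\varphi_c$ on $\overline\B(y_k,h)$. Now $N_\sigma=R^2/h^2$ for all $\sigma$, and $O(1+\log(\Delta/\varepsilon))$ scales are reached.
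\end{proof}

\section{The Worst Case}\label{sec:lower}

In this section $X=\R^n$. The lower bound allows a stronger query, which returns the germ of $f$ at the chosen point and hence all its derivatives. Algorithms may be randomized and may make queries anywhere in $\R^n$.

\subsection{A chain of planes}

Fix a nondecreasing $C^\infty$ function $\theta\colon\R\to[0,1]$ with $\theta=0$ on $(-\infty,\frac12]$ and $\theta=1$ on $[1,\infty)$. Put
$$b(t):=2\int_0^t\big(1-\theta(\tau/2)\big)\,d\tau.$$
Then $b$ is concave and nondecreasing, $b'=2$ on $[0,1]$, $b'=0$ on $[2,\infty)$, and $0\le b(t)\le\min\{2t,4\}$ for $t\ge0$. The number $m:=\max_{t\ge0}(b(t)-t)$ lies in $[1,2]$ and is attained at some $\bar t\in[1,2]$.

Let $N\in\N$, $D\ge N$ and $\rho\ge\sqrt{20N}$. Let $E_1,\dots,E_{2N}$ be mutually orthogonal two-dimensional subspaces of $\R^n$, with orthogonal projections $P_i$. We write $t_i=t_i(x):=\|P_ix\|^2$ and $t_0:=1$, and we define
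$$\Gamma(x):=\sum_{i=1}^{2N}\theta(t_{i-1})b(t_i),\qquad Y(x):=\frac1N\sum_{i>N}t_i,\qquad\chi(x):=1-\theta\Big(\frac{\|x\|^2}{\rho^2}\Big),$$
\begin{equation}\label{eq:g}
g(x):=\|x\|^2+D-\chi(x)\big[D+D\,\theta(Y(x))+\Gamma(x)\big].
\end{equation}
In the sum $\Gamma$, the plane $E_i$ becomes visible only after $x$ has moved away from the origin in $E_{i-1}$. The term $D\theta(Y)$ adds a well at the end of the chain, and the factor $\chi$ hides the chain from distant queries. Since $\chi$ and $\theta$ take values in $[0,1]$,
\begin{equation}\label{eq:glow}
g(x)\ge\|x\|^2-D-\sum_{i=1}^{2N}b(t_i(x))\quad\forall x\in\R^n.
\end{equation}

\begin{lemma}\label{lem:g}
The function $g$ is of class $C^\infty$, and the following statements hold:
\begin{enumerate}[$(a)$]
\item For every $u\in\B_\rho$, every local minimizer of $g_u$ is global.
\item $g(0)=0$ and $\min g=-D-2Nm\ge-5D$. If $g(x)\le D/2$, then $\|x\|<\min\{\rho,4\sqrt D\}$.
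\item If $\|x\|\ge\rho$ or $Y(x)\le\frac12$, then $g(x)\ge\min g+D$.
\item If $s\ge2$ and $D\le N^{s/2}$, then $g$ satisfies {\rm(A2)} with a constant $\Lambda$ that depends only on $s$ and $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$: Let $P_*:=I-\sum_iP_i$ and $t_*:=\|P_*x\|^2$. Substituting $\|x\|^2=t_*+\sum_{i=1}^{2N}t_i$ in \eqref{eq:g}, we can write $g(x)=G(t_1,\dots,t_{2N},t_*)$ with $G$ smooth. Then
$$\nabla g(x)=2\,\partial_*G\,P_*x+2\sum_{i=1}^{2N}\partial_iG\,P_ix,$$
where
\begin{align*}
\partial_*G&=1+\rho^{-2}\theta'(\|x\|^2/\rho^2)\big[D+D\theta(Y)+\Gamma\big]\ge1,\\
\partial_iG&=\partial_*G-\chi\Big[\theta(t_{i-1})b'(t_i)+\theta'(t_i)b(t_{i+1})+\frac DN\theta'(Y)\mathbf 1_{\{i>N\}}\Big].
\end{align*}
Here $t_{2N+1}:=0$. Let $x$ be a local minimizer of $g_u$ with $\|u\|<\rho$, so that $\nabla g(x)=u$.

We first show that $\|x\|^2<\rho^2/2$. If $\partial_iG\ne\partial_*G$, then either $t_i<2$, or $i>N$ and $Y<1$. The sum of the $t_i$ over these indices is at most $5N$. Hence
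$$\rho^2>\|\nabla g(x)\|^2\ge4(\|x\|^2-5N)\ge4\|x\|^2-\rho^2,$$
as claimed. In particular, $\chi=1$ and $\partial_*G=1$ at $x$.

Next, $\partial_iG\ge0$ at $x$ for every $i$. Indeed, since $E_i$ is a plane, it contains a unit vector $e$ orthogonal to $x$. Replacing $x$ by $x\pm\tau e$ increases $t_i$ by $\tau^2$ and leaves the other arguments of $G$ unchanged. Adding the two inequalities $g_u(x\pm\tau e)\ge g_u(x)$ cancels the linear term, and letting $\tau\to0$ gives $\partial_iG\ge0$.

Suppose that $t_i<1$ for some $i$, and take the first such index. Then $\theta(t_{i-1})=1$ and $b'(t_i)=2$, so $\partial_iG\le-1$, a contradiction. Thus $t_i\ge1$ for all $i$, and $Y\ge1$. It follows that equality holds in \eqref{eq:glow} at $x$, and that $1-b'(t_i)=\partial_iG\ge0$. With $t_i=t_i(x)$, put
$$q(z):=\|z\|^2-D-\sum_{i=1}^{2N}\Big[b(t_i)+b'(t_i)\big(\|P_iz\|^2-t_i\big)\Big].$$
This quadratic function is convex because $b'(t_i)\le1$. By \eqref{eq:glow} and the concavity of $b$, we have $q\le g$, and $q(x)=g(x)$. Hence $\nabla q(x)=u$, and
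$$g(z)\ge q(z)\ge g(x)+\langle u,z-x\rangle\quad\forall z\in\R^n.$$
So $x$ is a global minimizer of $g_u$.

$(b)$: Clearly $g(0)=0$, and \eqref{eq:glow} gives $g\ge-D-2Nm\ge-5D$. The value $-D-2Nm$ is attained when $t_*=0$ and all $t_i$ equal $\bar t$, since then $\|x\|^2\le4N\le\rho^2/2$. If $\|x\|\ge\rho$, then $g(x)\ge D$. Moreover, $g(x)\ge\|x\|^2-9D$ for all $x$ by \eqref{eq:glow}. These two bounds give the last assertion.

$(c)$: If $Y(x)\le\frac12$, then $g(x)\ge\|x\|^2-\sum_ib(t_i)\ge-2Nm$. If $\|x\|\ge\rho$, then $g(x)\ge D$.

$(d)$: Write $g=\|\cdot\|^2+g_1+g_2$, where $g_1:=D-D\chi\,(1+\theta(Y))$ and $g_2:=-\chi\Gamma$. Let $\partial^k$ denote the $k$-th derivative along a fixed unit vector $e$. The symbol $\lesssim$ hides constants that depend only on $k$, $s$ and $\theta$.

The directional derivatives of $v\mapsto\theta(\|v\|^2)$ are bounded independently of the dimension, because they vanish for $\|v\|\ge1$. By scaling, $|\partial^k\chi|\lesssim N^{-k/2}$ and $|\partial^k(\theta\circ Y)|\lesssim N^{-k/2}$. Hence
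$$|\partial^kg_1|\lesssim DN^{-k/2}\quad(k\ge1).$$
The $i$-th term of $\Gamma$ is a fixed function of $(P_{i-1}x,P_ix)$ with bounded derivatives of all orders, where $P_0:=0$. So its $k$-th derivative along $e$ is $\lesssim(\|P_{i-1}e\|+\|P_ie\|)^k$. Since $\sum_i\|P_ie\|^2\le1$, we get
$$|\Gamma|\le8N,\qquad|\partial\Gamma|\lesssim\sqrt N,\qquad|\partial^k\Gamma|\lesssim1\quad(k\ge2).$$
By the Leibniz rule, $|\partial^kg_2|\lesssim1$ for $k\ge2$.

If $s=2$, then $D=N$ and $|\partial^2g|\lesssim1$, which proves the claim. Let $s>2$, so that $p\ge2$ and $p<s\le p+1$. The Taylor remainder of $\|\cdot\|^2$ is zero. For a smooth function, the remainder of order $p$ at distance $\tau$ is bounded both by $2\sup|\partial^p|\,\tau^p$ and by $\sup|\partial^{p+1}|\,\tau^{p+1}$. For $g_2$ it is therefore $\lesssim\min\{\tau^p,\tau^{p+1}\}\le\tau^s$. For $g_1$ it is $\lesssim D(\tau/\sqrt N)^s\le\tau^s$.
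\end{proof}

The next lemma adapts the random rotation argument of \cite{CDHS}.

\begin{lemma}\label{lem:hide}
Let $n\ge4N+32N^2\rho^2$. For every randomized algorithm that makes at most $N-1$ queries, there are planes $E_1,\dots,E_{2N}$ such that its output $\hat x$ satisfies $g(\hat x)\ge\min g+D$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Choose the planes by a uniformly random rotation of a fixed family. By averaging, it suffices to treat a deterministic algorithm, with the probability taken over the planes. We may suppose that it makes exactly $N-1$ queries, and we regard its output as the $N$-th query.

For $k\le N$, let $g^{(k)}$ be given by \eqref{eq:g} without the term $D\theta(Y)$ and with only the first $k$ terms of $\Gamma$. It depends only on $E_1,\dots,E_k$. It coincides with $g$ near every point $x$ such that
\begin{equation}\label{eq:hidden}
\|x\|>\rho\qquad\text{or}\qquad\sum_{i\ge k}t_i(x)<\frac12.
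\end{equation}
Consider the simulation in which the $k$-th query $x_k$ is answered with the germ of $g^{(k)}$. Then $x_k$ depends only on $E_1,\dots,E_{k-1}$. Given these planes, $E_k\oplus\dots\oplus E_{2N}$ is a uniformly distributed subspace of dimension at most $4N$ in their orthogonal complement, which has dimension at least $n-4N$. So, if $\|x_k\|\le\rho$, the conditional expectation of $\sum_{i\ge k}t_i(x_k)$ is at most $4N\rho^2/(n-4N)$.

By Markov's inequality, $x_k$ violates \eqref{eq:hidden} with probability at most $8N\rho^2/(n-4N)\le1/(4N)$. Hence, with probability at least $3/4$, condition \eqref{eq:hidden} holds at $x_k$ for every $k\le N$. On this event the simulation agrees with the run on $g$, by induction on $k$. Moreover, $\|x_N\|>\rho$ or $Y(x_N)<\frac12$, and Lemma \ref{lem:g}$(c)$ applies.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[The lower bound]\label{thm:lower}
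For every $s\ge2$ there exists $\kappa=\kappa(s)>0$ with the following property. Let $H,R,\alpha\in(0,\infty)$ and $0<\varepsilon\le\kappa HR^s$. Let $T$ be a nonnegative integer, which is arbitrary if $s=2$ and satisfies
$$T\le\kappa\Big(\frac{HR^s}{\min\{\varepsilon,\alpha R\}}\Big)^{\frac2{s-2}}\quad\text{if }s>2.$$
Then, for all sufficiently large $n$ and every randomized algorithm that makes at most $T$ queries, there exists $f\in C^\infty(\R^n)$ such that:
\begin{enumerate}[$(a)$]
\item For every $u\in\B_\alpha$, every local minimizer of $f_u$ is global.
\item Assumptions {\rm(A2)} and {\rm(A3)} hold with $X=\R^n$ and $\Delta=10\varepsilon$.
\item The output $\hat x$ satisfies $f(\hat x)\ge f_*+2\varepsilon$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\varepsilon_0:=\min\{\varepsilon,\alpha R\}$ and $c_0:=(2\cdot20^{s/2}\Lambda)^{-1}$, with $\Lambda$ from Lemma \ref{lem:g}$(d)$. We first find an integer $N\ge T+1$ such that
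\begin{equation}\label{eq:N}
\frac\varepsilon{\varepsilon_0}\le N^{\frac{s-2}2}\le\frac{c_0HR^s}{\varepsilon_0}.
\end{equation}
If $s=2$, we may enlarge $\alpha$ so that $\varepsilon_0=\varepsilon$, and we take $\kappa=c_0$ and $N=T+1$.

If $s>2$, we take $\kappa:=\min\{4^{-1/\gamma}c_0,\,c_0^\gamma/2\}$, where $\gamma=2/(s-2)$. Then $\xi:=(c_0HR^s/\varepsilon_0)^\gamma$ is at least $4$, and $N:=\lfloor\xi\rfloor$ satisfies $N-1\ge\xi/2\ge T$. The second inequality of \eqref{eq:N} is clear. The first follows from $N^{1/\gamma}\ge2^{-1/\gamma}c_0HR^s/\varepsilon_0\ge\varepsilon/\varepsilon_0$.

Now define
$$D:=\frac{N\varepsilon}{\varepsilon_0},\quad\rho:=\sqrt{20N}\,\max\Big\{1,\frac{\alpha R}\varepsilon\Big\},\quad a:=\frac{2\varepsilon_0}N,\quad h:=\frac R{\sqrt{20N}},$$
and $f(x):=a\,g(x/h)$. Then $aD=2\varepsilon$, and $N\le D\le N^{s/2}$ by \eqref{eq:N}.

$(a)$: By Lemma \ref{lem:g}$(a)$, the conclusion holds for all $u$ of norm less than $a\rho/h=40\alpha$.

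$(b)$: By Lemma \ref{lem:g}$(d)$ and \eqref{eq:N}, (A2) holds with the constant
$$a\Lambda h^{-s}=\frac{\varepsilon_0N^{(s-2)/2}}{c_0R^s}\le H.$$
By Lemma \ref{lem:g}$(b)$, $f(0)-f_*\le5aD=10\varepsilon$, and $f(x)\le f(0)+\varepsilon$ implies $\|x\|<h\min\{\rho,4\sqrt D\}$. This radius is at most $R$, because $D=N$ when $\varepsilon\le\alpha R$, and $h\rho=R$ otherwise. So (A3) holds.

$(c)$: Take $n\ge4N+32N^2\rho^2$, and choose the planes by applying Lemma \ref{lem:hide} to the rescaled algorithm.
\end{proof}

We finish by combining the two bounds. The \emph{dimension-free complexity} of a class of unconstrained problems is the least $T$ such that, in every dimension, some randomized algorithm with at most $T$ queries returns an $\varepsilon$-minimizer of each problem in the class with probability at least $1/2$. It is infinite if no such $T$ exists.

\begin{corollary}[The exact order of complexity]\label{cor:exact}
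Let $s\ge2$, $0<\alpha<\infty$, $\varepsilon\le\kappa(s)HR^s$ and $\Delta\ge10\varepsilon$. Then the following statements hold:
\begin{enumerate}[$(a)$]
\item If $s>2$ and $\Delta\le\min\{\alpha R,HR^s\}$, the dimension-free complexity of the class {\rm(A1)--(A3)} equals $(HR^s/\varepsilon)^{2/(s-2)}$, up to factors that depend only on $s$. A deterministic algorithm attains this order.
\item If $s=2$, the dimension-free complexity of the class {\rm(A1)--(A3)} is infinite.
\item If {\rm(A1)} is replaced by the assumption that $(P)$ has no spurious local minimizer, the dimension-free complexity is infinite for every $s\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
$(a)$: Here $\varepsilon\le\Delta\le\alpha R$, so the second term of \eqref{eq:main} is at most the first. Apply Theorems \ref{thm:upper} and \ref{thm:lower}.

$(b)$: This is the case $s=2$ of Theorem \ref{thm:lower}.

$(c)$: For every $\alpha>0$, the functions of Theorem \ref{thm:lower} have no spurious local minimizer. The admissible range of $T$ is unbounded as $\alpha\to0$.
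\end{proof}

\section{Conclusions}

The absence of spurious local minimizers, when it persists under a dense set of small linear perturbations, can replace convexity in two respects. With a nonempty compact solution set, it gives weak sharp minima at infinity and solution stability. With smoothness of order $s>2$ and a bounded sublevel set, it also gives a dimension-free polynomial bound on the number of queries needed for global minimization, with the optimal exponent $2/(s-2)$ in $1/\varepsilon$. Neither the stability under perturbations nor the restriction $s>2$ can be dropped from this bound.

Two questions remain open. When $\Delta>\alpha R$, our upper and lower bounds differ by a factor of order at most $\Delta/(\alpha R)$, and we do not know which is correct. Also, the functions of Theorem \ref{thm:lower} grow slowly at infinity when $\varepsilon$ is small. A better exponent may be possible if the constant $\beta$ in \eqref{eq:growth} is bounded below independently of $\varepsilon$.

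\end{document}
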